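# A Short and Exact Analysis of Greedy On-Line Set-Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider unweighted on-line set-covering in which the $n$ items of the ground set arrive in turn, each with the contents of the sets containing it. The greedy algorithm covers an uncovered item by a set with the most uncovered items. Ausiello, Bourgeois, Giannakos and Paschos stated that it takes at most $\sqrt{2n(k^*-1)}$ sets, where $k^*\geqslant 2$ is the optimum. We prove this bound for all $k^*\geqslant 3$ by a short counting argument. For $k^*=2$ we show that the stated bound is slightly too small: the true worst case is $\sqrt{2n}$ rounded to the nearest integer. The same argument, together with a matching construction, gives the exact worst case for all $n\geqslant k^*\geqslant 2$, and no deterministic on-line algorithm has a smaller one.

*Key words:* set-covering, on-line algorithm, greedy algorithm, worst-case analysis

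## 1. Introduction

Imagine a librarian who must obtain every article that a reader asks for, and who can buy articles only in anthologies. When a missing article is requested, she looks through the anthologies that include it and buys the one that adds the most articles to her shelves. How many volumes can this habit cost her, compared with the smallest number that would hold all the articles?

Her rule is the greedy algorithm for on-line set-covering. The main theorem of Ausiello, Bourgeois, Giannakos and Paschos [2] bounds its cost through a long chain of estimates followed by a constrained minimization. In this paper we replace that analysis with one observation: the algorithm cannot make many purchases that bring few new items. The resulting bound is exact, and it shows that the statement in [2] needs a small correction when two sets suffice to cover the ground set.

## 2. Preliminaries and Related Work

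An instance of set-covering consists of a ground set $C$ of $n$ elements and a family $\mathcal S$ of subsets whose union is $C$. We write $k^*$ for the least number of sets of $\mathcal S$ that cover $C$.

We work in the model called $\mathcal M_2$ in [2]. Nothing is known at the outset. All elements of $C$ arrive, in an order chosen by an adversary, and each reveals the names and contents of the sets containing it. An algorithm takes sets, irrevocably, from among those revealed so far. Each element must be covered before the next one arrives. If the algorithm takes $k$ sets, its competitive ratio on the instance is $k/k^*$.

Algorithm `TAKE-LARGEST-ON-FUTURE-ITEMS`, or *the greedy algorithm* for short, ignores an arriving element that is already covered. Otherwise it performs a *step*: among the sets containing the element, it takes one with the most uncovered elements, breaking ties arbitrarily. The arriving element is the *critical element* of the step, and the number of newly covered elements is the *gain* of the step. If $k^*=1$, the first step covers all of $C$. As in [2], we therefore assume $k^*\geqslant 2$, and we put

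$$p=k^*-1,\qquad N_p(k)=1+\sum_{j=1}^{k-1}\left\lceil \frac jp\right\rceil .$$

Theorem 2 of [2] states that the greedy algorithm has ratio at most $\sqrt{2n(k^*-1)}/k^*$, that is,

$$k\leqslant\sqrt{2n(k^*-1)}. \tag{1}$$

We prove that $n\geqslant N_p(k)$, and that this inequality is best possible. It implies (1) whenever $k^*\geqslant 3$. For $k^*=2$, inequality (1) is false for infinitely many $n$, starting with $n=4$. Since our bound is exact, it yields (1) for every pair $(n,k^*)$ for which (1) is a valid guarantee.

The on-line greedy algorithm was first analyzed by Ausiello, Giannakos and Paschos [3], who obtained ratio $\sqrt n$. Proposition 3 of [2] has a short proof, but it gives only $k\leqslant 2\sqrt{nk^*}$. The one earlier argument for (1) known to us is that of [2].

Several of our ingredients come from [2]. These are the critical elements, their assignment to optimal sets, the separation of small gains from large ones (used in its Proposition 3), and the attention paid to the last optimal set to receive a critical element (used in its Theorem 2). What is new is to combine the last two ideas, choosing the "last" optimal set afresh for every threshold on the gain. This removes both the double sums and the minimization. Our lower bound is the construction of [2, Theorem 1], adjusted to make the count exact.

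Asking for the smallest ground set on which a greedy algorithm can take $k$ sets is also the viewpoint of Slavík's tight off-line analysis [4]. In a different on-line model, where the instance is known beforehand and only some elements arrive, Alon et al. [1] achieve ratio $O(\log n\log|\mathcal S|)$. None of these results is used in our proofs.

Section 3.1 gives the lower bound and the counterexample to (1). Section 3.2, which does not depend on that construction for its proof of the main theorem, analyzes the greedy algorithm. Section 3.3 records some consequences, and Section 4 concludes.

## 3. Exact Bounds for Model $\mathcal M_2$

### 3.1. *Lower bound for deterministic algorithms*

**Theorem 1** *Let $k\geqslant k^*\geqslant 2$ and $n\geqslant N_p(k)$ be integers, where $p=k^*-1$. Any deterministic algorithm for $\mathcal M_2$, even one that takes several sets at a time, can be forced to take at least $k$ sets on an instance with $n$ elements and optimum $k^*$.*

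**Proof.** Let $C$ be the disjoint union of *rows* $R_1,\ldots,R_{k-1}$, with $|R_j|=\lceil j/p\rceil$, and of a set $Z$ of $n-N_p(k)+1\geqslant 1$ further elements. Rows whose indices are congruent modulo $p$ form a *block*. There are $p$ blocks, and in a block with $h$ rows the row sizes are $1,2,\ldots,h$. A *transversal* of a block consists of one element from each of its rows. The family $\mathcal S$ consists of all transversals of all blocks and of the set

$$Y=C\setminus(T_1\cup\cdots\cup T_p),$$

where $T_i$ is a transversal of the $i$th block, to be chosen below.

Whatever this choice, $T_1,\ldots,T_p,Y$ cover $C$. Moreover, no set of $\mathcal S$ meets two of $R_1,\ldots,R_p,Z$. Hence the optimum is $p+1=k^*$.

The adversary treats the blocks in turn. Suppose that the $i$th block has $h$ rows and that the algorithm holds $r<h$ of its transversals. Then the row of size $r+1$ has an uncovered element. The adversary presents this element, together with the transversals containing it. The algorithm must take one of them, so $r$ increases. This is repeated until $r\geqslant h$. The elements presented lie in different rows, so $T_i$ can be chosen to contain them all. None of them then belongs to $Y$, so the lists of sets shown to the algorithm were complete.

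After the last block, the algorithm holds at least $k-1$ transversals. The remaining elements now arrive, and those of $Z$ force it to take $Y$ as well. ■

For an illustration, take $k^*=2$, $k=3$ and $n=4$. Element 1 arrives with the sets $\{1,2\}$ and $\{1,3\}$. By symmetry, we may assume that the greedy algorithm takes $\{1,3\}$. The instance turns out to be

$$\mathcal S=\{\{1,2\},\{1,3\},\{3,4\}\},$$

and elements 2 and 4 force the other two sets. Thus $k=3>\sqrt 8$, contrary to (1).

On this instance the last expression in formula (13) of [2] equals 7, while the minimization that follows it there claims a value of at least $k^2/(k^*-1)=9$. More generally, Theorem 1 contradicts (1) for $k^*=2$ and every $n=1+k(k-1)/2$ with $k\geqslant 3$.

### 3.2. *Upper bound for* `TAKE-LARGEST-ON-FUTURE-ITEMS`

Fix an instance with optimum $k^*=p+1\geqslant 2$, an arrival order, and a run of the greedy algorithm.

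**Lemma 1** *For every integer $d\geqslant 1$, at most $pd+1$ steps have gain at most $d$.*

**Proof.** Partition $C$ into $p+1$ *classes* by assigning each element to one set that contains it in a fixed optimal cover. Call a step *light* if its gain is at most $d$.

A class is *opened* by the first light step whose critical element lies in it. *Mark* the elements of the class that are uncovered just before that step. The optimal set containing the class was a candidate at that step. Hence the number of marks in the class is at most the gain of the step, which is at most $d$.

The critical element of a light step is marked, because its class is opened at that step or earlier, while the element is still uncovered. So it suffices to show that at most $pd+1$ marked elements are critical.

If some class is never opened, there are at most $pd$ marks and we are done. Otherwise, consider the step that opens the last class, and let $g$ be its gain. There are at most $pd+g$ marks in all. Every class is opened at this step or earlier, so all $g$ elements newly covered by this step are marked. Only one of them is critical, since a critical element is first covered at its own step. Therefore at most $pd+g-(g-1)=pd+1$ marked elements are critical. ■

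**Theorem 2** *Suppose that the greedy algorithm takes $k$ sets on an instance with $n$ elements and optimum $k^*=p+1\geqslant 2$. Then $n\geqslant N_p(k)$. Moreover:*

*(i) if $k^*\geqslant 3$, then $k\leqslant\sqrt{2n(k^*-1)}$;*

*(ii) if $k^*=2$, then $k<\sqrt{2n}+1/2$.*

**Proof.** Sort the gains as $1\leqslant g_0\leqslant g_1\leqslant\cdots\leqslant g_{k-1}$. Their sum is $n$. At least $j+1$ steps have gain at most $g_j$, so Lemma 1 gives

$$p\,g_j\geqslant j\qquad(0\leqslant j\leqslant k-1). \tag{2}$$

As the gains are positive integers, $n\geqslant N_p(k)$ follows.

If $p\geqslant 2$, then (2) is strict for $j=0$. It is also strict for at least one of any two consecutive indices, since $p$ cannot divide both. So it is strict for at least $1+\lfloor (k-1)/2\rfloor\geqslant k/2$ indices. Summing over $j$ proves (i):

$$pn\geqslant\frac{k(k-1)}2+\frac k2=\frac{k^2}2 .$$

If $p=1$, then $2n\geqslant 2N_1(k)=k(k-1)+2>(k-1/2)^2$, which proves (ii). ■

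To see the marking at work, take the guiding example of [2]. The elements $1,\ldots,17$ arrive in increasing order, and the classes are

$$\{1,2,8,17\},\qquad\{3,4,7,9,11,12,13\},\qquad\{5,6,10,14,15,16\}.$$

The algorithm takes $\{1,9,10,11\}$, $\{2,12,13\}$, $\{3,14,15\}$, $\{4,16\}$, $\{5,17\}$, $\{6\}$, $\{7\}$ and $\{8\}$. Let $d=3$. Step 2 marks $2,8,17$, and step 3 marks $3,4,7$. Step 5 opens the last class, marks $5,6$, and covers the marked element 17, which can then never be critical. The other $7=2\cdot 3+1$ marked elements are the critical elements of the seven light steps.

Together, Theorems 1 and 2 determine the worst case.

**Corollary 1** *Let $n\geqslant k^*=p+1\geqslant 2$. Over all instances with $n$ elements and optimum $k^*$, and all arrival orders, the largest number of sets taken by the greedy algorithm is*

$$K=\max\{k: N_p(k)\leqslant n\}.$$

*No deterministic algorithm for $\mathcal M_2$ has a smaller worst case. For $k^*=2$, we have $K=\lfloor\sqrt{2n}+1/2\rfloor$.*

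**Proof.** Since $N_p(k^*)=k^*\leqslant n$, we have $K\geqslant k^*$, and Theorem 1 applies with $k=K$. Theorem 2 gives the matching upper bound. Finally, for positive integers $k$ and $n$, the conditions $N_1(k)\leqslant n$, $k(k-1)<2n$ and $(k-1/2)^2\leqslant 2n$ are equivalent. ■

### 3.3. *Some remarks on the bounds*

Two further bounds on the ratio are deduced from (1) in [2], namely $\sqrt{n/2}$ and $\sqrt{2\Delta}$, where $\Delta$ is the largest size of a set of $\mathcal S$. The four-element example above violates the first. It can be repaired by an additive constant, and the second holds as stated.

**Corollary 2** *For $k^*\geqslant 2$, the competitive ratio of the greedy algorithm is at most $\min\{\sqrt{n/2}+1/4,\ \sqrt{2\Delta}\}$.*

**Proof.** The first bound follows from Theorem 2 and $(k^*-1)/k^{*2}\leqslant 1/4$. For the second, Theorem 2 gives $k\leqslant\sqrt{2nk^*}$ in both cases, because $\sqrt{2n}+1/2\leqslant 2\sqrt n$. It remains to use $n\leqslant k^*\Delta$. ■

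Suppose now that only part of $C$ arrives. If $k^*$ still denotes the optimum of the whole instance, the gains sum to at most $n$, and Theorem 2 holds with the same proof.

If $k^*$ denotes the optimum for the arriving elements only, the classes contain all critical elements but need not cover $C$. The last paragraph of the proof of Lemma 1 then no longer applies. Counting all marks still bounds the number of light steps by $k^*d$. Hence $k^*g_j\geqslant j+1$, and summing gives $k(k+1)\leqslant 2nk^*$.

## 4. Discussion

Lemma 1 explains why $k^*-1$, rather than $k^*$, appears in the bound. Each optimal set can account for $d$ steps of gain at most $d$. Once the last class is opened, however, every additional element that the algorithm covers has already been counted, so this class contributes at most one further step in net terms.

The exceptional behavior at $k^*=2$ comes from rounding. Summing (2) alone gives $k(k-1)\leqslant 2pn$. The integrality of the gains raises $k(k-1)$ to $k^2$ when $p\geqslant 2$, and Theorem 1 shows that no argument can do so in general when $p=1$.

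## References

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Comput.*, 39(2):361–370, 2009.

[2] G. Ausiello, N. Bourgeois, T. Giannakos, and V. Th. Paschos. Greedy algorithms for on-line set-covering. *Algorithmic Oper. Res.*, 4(1):36–48, 2009.

[3] G. Ausiello, A. Giannakos, and V. Th. Paschos. Greedy algorithms for on-line set-covering and related problems. In *Proc. CATS'06*, volume 51 of *Conferences in Research and Practice in Information Technology*, 2006.

[4] P. Slavík. A tight analysis of the greedy algorithm for set cover. In *Proc. STOC'96*, pages 435–441, 1996.
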